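# ON THE CONSISTENCY AND THE RATE OF CONVERGENCE OF MIXTURES OF PÓLYA TREES

Claude

*Autonomous unpublished manuscript*

Center an infinite Pólya tree, with parameters $\kappa m^2$ for a fixed $\kappa$, at a normal distribution whose mean and variance have independent normal and inverse gamma priors. This mixture of tail-free priors is consistent at a distribution on the line if and only if the third logarithmic moment is finite. At every bounded, piecewise monotone density with a moment of some positive order, the posterior for the distribution function converges at the exact rate $n^{-2/5}(\log n)^{-3/5}$. So the rate $n^{-1/2}$ is lost even when the data are normal. Corresponding results hold for parameters $\kappa m^\gamma$ with any $\gamma>1$.

**1. Introduction.** Freedman and Diaconis (1983) found that mixing tail-free priors can destroy their consistency, and noted that no general criterion was known. Their mixtures were built to fail. Another mixture of tail-free priors has since become a standard tool: the Pólya tree with random location and scale. This paper finds all the distributions at which that mixture is consistent. It also shows that the mixing does harm at the most ordinary densities. Definitions come first, and then the earlier work.

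For $\theta=(\mu,\sigma)$, let $G_\theta$ be the normal distribution with mean $\mu$ and standard deviation $\sigma$, and let $g_\theta$ be its density. The quantiles of $G_\theta$ at multiples of $2^{-m}$ divide the line into $2^m$ half-open intervals, the *cells* of *level* $m$. A cell $J$ of level $m-1$ has two children, $J'$ and $J''$. Under the Pólya tree $\Pi_\theta$, the random probability $P$ has independent *cuts* $P(J')/P(J)$, with the beta distribution $B(a_m,a_m)$. Except in Proposition 4,

$$a_m=\kappa m^\gamma,\qquad \kappa>0\text{ and }\gamma>1\text{ fixed}.$$

The customary choice is $\gamma=2$. Let $\pi$ make $\mu$ normal and $\sigma^{-2}$ gamma, independently, with any parameters. The prior to be studied is $\Pi=\int\Pi_\theta\,\pi(d\theta)$.

Let $N(J)$ count the observations $X_1,\dots,X_n$ in $J$, and put $a^{[N]}=a(a+1)\cdots(a+N-1)$. Given $\theta$, the data have density

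$$p_\theta=\prod_{i=1}^n g_\theta(X_i)\ \prod_{m\ge1}\ \prod_{J\text{ of level }m-1}\frac{2^{N(J)}a_m^{[N(J')]}a_m^{[N(J'')]}}{(2a_m)^{[N(J)]}}.\tag{1}$$

The product converges even when there are ties. We use the usual version of the posterior for all data. Thus $\theta$ has law $\pi^{(n)}$ proportional to $p_\theta\,\pi(d\theta)$, and given $\theta$ the cuts are independent $B(a_m+N(J'),a_m+N(J''))$. The *Bayes estimate* is the posterior mean of $P$.

Suppose the observations are independent with common distribution $Q$. Call $\Pi$ *consistent at* $Q$ if, almost surely, the posterior probability of each weak neighborhood of $Q$ tends to one.

Each $\Pi_\theta$ is consistent at every $Q$; see Freedman (1963), Fabius (1964) and Ferguson (1974). Mixing over $\theta$ was proposed by Lavine (1992), and developed by Berger and Guglielmi (2001), Hanson and Johnson (2002) and Hanson (2006). To my knowledge, the best consistency result available for $\Pi$ comes from the theorem of Schwartz (1965). It covers densities with finite entropy and finite variance; see Lavine (1994) and Ghosal and van der Vaart (2017, Chapter 7). For a single tree with geometrically growing parameters, Barron, Schervish and Wasserman (1999) prove Hellinger consistency, and Castillo (2017) obtains rates and a Bernstein–von Mises theorem. Inconsistent mixtures of Dirichlet priors are studied by Diaconis and Freedman (1986) and Linero (2026).

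The first result applies to all $Q$, whether discrete, singular or absolutely continuous.

PROPOSITION 1. *The prior $\Pi$ is consistent at $Q$ if and only if*

$$\int[\log(1+|x|)]^{\gamma+1}\,Q(dx)<\infty.\tag{2}$$

*If (2) fails, then almost surely there is a subsequence along which the Bayes estimate of the probability of every bounded set tends to zero.*

Necessity rests on the idea of Freedman and Diaconis (1983) that the largest observation can select the component of the mixture. Sufficiency is harder, because $Q$ need not have a density. The proof compares the likelihoods of different trees for arbitrary data.

For the second result, let Pr be the joint law of a sample from $Q$ and a draw $(\theta,P)$ from the posterior. Say that $Z_n$ is *of exact order* $z_n$ if for each $\varepsilon>0$ there are $0<c<C$ with $\liminf\Pr\{cz_n\le Z_n\le Cz_n\}\ge1-\varepsilon$. Let $F$ and $F_0$ be the distribution functions of $P$ and $Q$. Put

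$$L=L_n=(n/\log n)^{1/(2\gamma+1)},\qquad \delta_n=L^{\gamma+1}/n.$$

Then $n^{1/2}\delta_n$ grows at least like a power of $n$. When $\gamma=2$, we have $\delta_n=n^{-2/5}(\log n)^{-3/5}$.

PROPOSITION 2. *Let $Q$ have a finite absolute moment of some positive order, and a bounded density $f$ which is monotone on each of finitely many intervals partitioning the line.*

(a) *The distance $\sup_x|F(x)-F_0(x)|$ is of exact order $\delta_n$.*

(b) *Suppose also that $Q$ has unbounded support. Let $B=(x_1,x_2]$ be a bounded interval with $Q(B)>0$. Then $Q(B)-P(B)$ is of exact order $\delta_n$, and the same holds with $P$ replaced by the Bayes estimate. Moreover, $-\log G_\theta(B)$ is of exact order $L_n$.*

For example, let $Q$ be standard normal, so that the centering family contains the truth. The posterior for $\theta$ nevertheless leaves every compact set. The posterior for $P(B)$ lies below $Q(B)$, so equal-tailed credible intervals of any fixed level have coverage tending to zero.

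The reason can be described informally. The tree is too rough for a smooth density, and loses about $n/a_m$ in log likelihood near the level $m$ at which the sample thins out. Multiplying $\sigma$ by $2^L$ moves the data $L$ levels down, to where $a_m$ is larger. The price is $L$ levels at which nearly all the data go the same way, and these cost about $L^{\gamma+1}\log n$. The two terms balance at $L_n$. But each added level sends posterior mass of about $a_m/n$ to its empty side, and these losses total $\delta_n$.

The results concern the full tree with $\kappa$ fixed. Truncated trees and random $\kappa$ are not treated. Section 5 shows that both difficulties disappear when $\pi$ has compact support, and that rapidly growing $a_m$ make the mixture inconsistent for Cauchy data.

**2. Some estimates.** The letters $c$ and $C$ denote positive constants which may change from line to line, and $n$ is large. Let $N_m(x)$ count the observations in the cell of level $m$ containing $x$. Put $A_m=a_1+\dots+a_m$. Write $E_\theta$ for posterior expectation given $\theta$, and $F_n$ for the empirical distribution function. Since $\log(1+t)\ge t/2$ on $[0,1]$,

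$$\sum_{i=0}^{N-1}\log\Big(1+\frac a{a+i}\Big)\ge\frac a2\log\Big(1+\frac Na\Big).\tag{3}$$

The first lemma divides the log likelihood among the observations. Let

$$b_m=\frac{2a_{m+1}}{a_m}=2\Big(1+\frac1m\Big)^\gamma,\qquad \psi(y,b)=\log\frac{1+y}{1+y/b},$$

$$u_m(N)=\frac1N\sum_{i=0}^{N-1}\psi(i/a_m,b_m),\qquad U_\theta(x)=\log g_\theta(x)+\sum_{m\ge1}u_m(N_m(x)).$$

LEMMA 1. (a) *The difference $\log p_\theta-\sum_iU_\theta(X_i)$ depends only on $n$.*

(b) *$u_m(N)$ is nondecreasing in $N$ and nonincreasing in $m$, and $0\le u_m(N)\le\min(\log b_m,N/a_m)$.*

(c) *If $N\le n$, then $\log b_m-u_m(N)\ge(a_m/2n)\log(1+n/a_m)$.*

PROOF. Let $S(N,a)=\sum_{i<N}\log(1+i/a)$. The factor for $J$ in (1) has logarithm

$$S(N(J'),a_m)+S(N(J''),a_m)-S(N(J),2a_m).$$

Sum over $m\le M$ and collect terms by cells. The root contributes $-S(n,2a_1)$. A cell of level $m$, with $1\le m<M$ and count $N$, contributes $S(N,a_m)-S(N,2a_{m+1})=Nu_m(N)$. Level $M$ contributes at most $n^2/a_M$, which tends to zero. This proves (a).

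For (b), note that $\psi$ increases in both arguments when $b>1$, and that $b_m$ decreases. For (c), take $N=n$, observe that $\log b_m-\psi(y,b_m)\ge\log(1+1/(1+y))$, and use (3). □

Next come two crude bounds on the posterior for $\theta$. Let $M_n=\max_i|X_i|$, and let $R_n$ be the range of the sample. Put

$$H_n=\sum_m u_m(n),\qquad K_n=nH_n+Cn\log(n+M_n),$$

with $C$ large. By Lemma 1(b), $H_n=O(n)$.

LEMMA 2. *For $t>0$,*

$$\pi^{(n)}\{|\mu|>t\}\le\exp(K_n-ct^2),\qquad \pi^{(n)}\{\sigma<t\}\le\exp(K_n-R_n^2/8t^2).$$

PROOF. Apart from a factor free of $\theta$, $p_\theta$ lies between $\prod g_\theta(X_i)$ and $e^{nH_n}\prod g_\theta(X_i)$. Integrating over $|\mu|\le1$ and $M_n+1\le\sigma\le2M_n+2$ gives

$$\int\prod g_\theta(X_i)\,d\pi\ge\exp[-Cn\log(2+M_n)].$$

Some observation is at least $R_n/2$ from $\mu$, so $\prod g_\theta(X_i)\le\sigma^{-n}\exp(-R_n^2/8\sigma^2)$. Finally, $\int\sigma^{-n}d\pi\le e^{Cn\log n}$, and $\mu$ is normal and independent of $\sigma$. □

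The posterior stays near the empirical distribution if the tree separates the data quickly enough.

LEMMA 3. *Fix $\theta$ and the data. Let $J$ be a cell of level $k\ge0$, let $m\ge k$, and let $H=(-\infty,x]$. Then*

$$N(J)P(H\mid J)-N(H\cap J)=Z+W,$$

*where $|W|\le A_m-A_k+N_m(x)$, $E_\theta Z=0$, and $E_\theta|Z|^p\le C_p(A_m+n)^{p/2}$ for each $p\ge2$.*

PROOF. Call the left side $e(J)$. It vanishes unless $x\in J$. Let $I$ be a cell containing $x$, let $I'$ be the child containing $x$, and let $Y=P(I'\mid I)$. Since $P(H\mid I'')$ is 0 or 1,

$$e(I)-e(I')=[N(I)Y-N(I')]\,[P(H\mid I')-P(H\mid I'')].$$

The second factor is bounded by one, and depends only on deeper cuts. If $a$ is the prior parameter of $Y$, then $|N(I)E_\theta Y-N(I')|\le a$. Sum from level $k$ to level $m$, where $|e|\le N_m(x)$. Put the terms in $Y-E_\theta Y$ into $Z$, and the rest into $W$. Read from the deepest level up, the terms of $Z$ are martingale differences.

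A $B(\alpha,\beta)$ variable is $Y=\Gamma_\alpha/(\Gamma_\alpha+\Gamma_\beta)$ for independent gamma variables, and $Y$ is independent of the denominator. So for $\alpha,\beta\ge\kappa$,

$$\|Y-EY\|_p\le\frac{\|\beta\Gamma_\alpha-\alpha\Gamma_\beta\|_p}{(\alpha+\beta)^2}\le C_p\frac{\min(\alpha,\beta)^{1/2}}{\alpha+\beta}.$$

The term of $Z$ belonging to $I$ therefore has $L^p$ norm at most $C_p(a+N(I''))^{1/2}$. The cells $I''$ are disjoint. Now apply the inequality $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$ for martingale differences (Burkholder, 1973). □

On the other hand, a deep cell gets less than its share of the mass. Let

$$\lambda_k=1-\prod_{m<k}\Big(1-\frac{a_m}{n+2a_m}\Big).$$

LEMMA 4. *Let $J$ be a cell of level $k\ge1$.*

(a) $E_\theta P(J)\le(1-\lambda_k)\min\{1,(N(J)+a_k)/n\}$.

(b) *If $A_k\le n$ and $a_k\le n^{1/2}$, then $E_\theta|P(J)-E_\theta P(J)|\le Cn^{-1/2}$.*

PROOF. Let $n=N_0\ge\dots\ge N_k$ be the counts along the path to $J$. Then

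$$E_\theta P(J)=\prod_{m\le k}\frac{a_m+N_m}{2a_m+N_{m-1}}=\frac{a_k+N_k}{2a_1+n}\prod_{m<k}\frac{a_m+N_m}{2a_{m+1}+N_m}.$$

In either product the $m$th factor is at most $(a_m+n)/(2a_m+n)$. This gives (a), and also (b) when $N_k<2n^{1/2}$.

A $B(\alpha,\beta)$ variable has $EY^2\le(EY)^2(1+\beta/\alpha^2)$. Along the path each $\alpha$ is at least $N_k$, and the $\beta$'s total at most $2n$. So if $N_k\ge2n^{1/2}$, the variance of $P(J)$ is at most $(2N_k/n)^2[\exp(2n/N_k^2)-1]\le16/n$. □

**3. The moment condition.** Two lemmas will show that an unnecessarily deep tree is much less likely than a shallower one. The first measures the gain from removing $r$ levels. Put

$$V(r)=\sum_{m\le r}\frac{a_m}{2n}\log\Big(1+\frac n{a_m}\Big).$$

LEMMA 5. *Let $n=N_0\ge N_1\ge\dots\ge1$ and $r\ge0$ be integers. Let $s=\lfloor r/20\rfloor$, and*

$$\Delta=r\log2+\sum_{m\ge1}u_m(N_{m+r})-\sum_{m\ge1}u_m(N_m).$$

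*Then $\Delta\ge\frac12V(r)-C\log n$. If $N_{r+s}\ge n/\log n$, then $\Delta\ge\frac12V(r)-C$.*

PROOF. Rearranging,

$$\Delta=\sum_{m\le r}[\log2-u_m(N_m)]+\sum_{m\ge1}[u_m(N_{m+r})-u_{m+r}(N_{m+r})].\tag{4}$$

By Lemma 1, the first sum is at least $V(r)-\gamma\log(r+1)$, and the second has nonnegative terms.

Fix $\beta$ with $1/(\gamma+1)<\beta<1/\gamma$. The terms of $V$ increase with $m$, and $V(n^\beta)$ exceeds a positive power of $n$. Hence $V(r)\ge2\gamma\log(r+1)$ for all $r\ge n^\beta$. This proves both claims for such $r$. For $r<n^\beta$ the first claim is immediate.

Suppose then that $r<n^\beta$ and $N_{r+s}\ge n/\log n$. For $2\le b\le b_1$,

$$\frac{\partial\psi}{\partial\log b}=\frac y{b+y}\ge1-\frac{b_1}{1+y}.$$

Since $\psi$ also increases in $y$, for $n/\log n\le N\le n$ we get

$$u_m(N)-u_{m+r}(N)\ge\big[1-Ca_m(\log n)^2/n\big]\log(b_m/b_{m+r}).$$

Sum over $m\le s$. The logarithms total at least $\gamma\log(r+1)-C$. Each is at most $\gamma/m$, so the corrections total at most $Cr^\gamma(\log n)^2/n\le C$. Thus the second sum in (4) is at least $\gamma\log(r+1)-C$. □

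The cells of two different trees do not line up, and one badly placed endpoint can be expensive. So the second tree is chosen at random. Averaging over dyadic grids is a familiar device in harmonic analysis (Garnett and Jones, 1982).

LEMMA 6. *Fix $0<\varepsilon<1$, and let $k=\lceil\varepsilon n^{1/(\gamma+1)}\rceil$. Let $\rho$ be uniform on $[2,4]$. Suppose no observation is an endpoint of a $\theta$-cell, and consider two cases.*

(I) *$\sigma\ge2^k$ and $|X_i-\mu|\le2^{k/8}$ for all $i$. Put $\theta'=(\mu,\rho\sigma^{1/2})$.*

(II) *At least $\varepsilon n$ observations satisfy $(X_i-\mu)^2\ge k\sigma^2$. Put $\theta'=(\mu,\rho\sigma)$.*

*In either case $Ep_{\theta'}\ge e^np_\theta$ for $n\ge n_0(\varepsilon)$, the expectation being over $\rho$.*

PROOF. Fix an observation $x$, and define $\zeta>0$ by $|x-\mu|/\sigma'=\zeta/\rho$. Divide $[2,4]$ into $\lceil\zeta^2\rceil$ equal intervals, and condition on the one containing $\rho$. On this interval $\log g_{\theta'}(x)$ varies by at most $C$. Let

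$$r=\max\{0,\lfloor\log_2[g_{\theta'}(x)/g_\theta(x)]\rfloor\},$$

evaluated at its left end. The ratio of densities is always at least $1/4$, so throughout the interval

$$\big|\log[g_{\theta'}(x)/g_\theta(x)]-r\log2\big|\le C.\tag{5}$$

Let $y$ be an observation on the same side of $\mu$ as $x$, and let $I$ be the interval between them. Then

$$G_{\theta'}(I)\le C2^rG_\theta(I).\tag{6}$$

In case (I) this holds because $g_{\theta'}/g_\theta$ is of order $\sigma^{1/2}$ over the range of the data. In case (II) the ratio increases with the distance from $\mu$. So $G_{\theta'}(I)/G_\theta(I)$ is at most $[1-\Phi(\zeta/\rho)]/[1-\Phi(\zeta)]$, where $\Phi$ is the standard normal distribution function. By the usual bounds on Mills' ratio, this is at most $Cg_{\theta'}(x)/g_\theta(x)$.

Put $w=\Phi(\zeta/\rho)-\frac12$ if $\zeta\le1$, and $w=1-\Phi(\zeta/\rho)$ otherwise. In this coordinate, the finite endpoints of $\theta'$-cells of level $m\ge1$ lying strictly on $x$'s side of $\mu$ are positive multiples of $2^{-m}$. Also $|d\log w/d\rho|$ is of order $\lceil\zeta^2\rceil$. So for some $w_0$, the conditional law of $w$ lives on $[0,w_0]$ and has density at most $C/w_0$. Such a variable falls within $\eta2^{-m}$ of a positive multiple of $2^{-m}$ with probability at most $C\eta$.

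Write $N_m$ and $N'_m$ for the counts at $x$ in the two trees. By (6) and the last remark, for $j\ge0$ the chance that $N'_m<N_{m+r+j}$ is at most $C2^{-j}$. Therefore

$$Eu_m(N'_m)\ge u_m(N_{m+r})-C\sum_{j\ge0}2^{-j}\,[u_m(N_{m+r+j})-u_m(N_{m+r+j+1})].$$

The bracket only increases if its second $u_m$ is replaced by $u_{m+1}$. Its sum over $m$ then telescopes to at most $\log b_1$. With (5), this gives

$$EU_{\theta'}(x)-U_\theta(x)\ge\Delta-C,\tag{7}$$

where $\Delta$ is as in Lemma 5.

Next, the $\theta$-cell of level $r+s$ containing $x$ contains every observation farther from $\mu$ on the same side. In case (I), $r=\frac12\log_2\sigma+O(1)$, so the cells of that level adjacent to $\mu$ have length at least $c\sigma^{19/40}>2^{k/8}$. In case (II),

$$g_{\theta'}(x)/g_\theta(x)=\rho^{-1}\exp[\tfrac12\zeta^2(1-\rho^{-2})].\tag{8}$$

Hence $(r+s)\log2\le\frac{21}{20}\cdot\frac{15}{16}\cdot\frac12\zeta^2\le\frac12\zeta^2$. So $1-\Phi(\zeta)<2^{-(r+s)}$, and $x$ lies in an outermost cell. It follows that $N_{r+s}\ge n/\log n$ for all but $2n/\log n$ of the observations, whatever $\rho$ may be.

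Finally, $r\ge k/3$ for at least $\varepsilon n$ observations; in case (II) use (8). Remove the conditioning in (7), sum over the observations, and apply Lemmas 1 and 5:

$$E\log p_{\theta'}-\log p_\theta\ge\tfrac12\varepsilon nV(k/3)-Cn\ge c\varepsilon^{\gamma+2}n\log n-Cn.$$

Jensen's inequality finishes the proof. □

PROOF OF PROPOSITION 1. By the Borel–Cantelli lemmas, $n^{-1/(\gamma+1)}\log(1+M_n)$ tends to zero almost surely if (2) holds. Otherwise it is almost surely unbounded.

Suppose (2) holds. Fix a data sequence for which this ratio tends to zero and $F_n\to F_0$ uniformly. Take $\varepsilon$ and $k$ as in Lemma 6. The condition on endpoints excludes only a $\pi$-null set.

Under $\pi$, the density of $t=\log\sigma$ is proportional to $\exp(-\alpha t-\beta e^{-2t})$ for some $\alpha,\beta>0$. So for each $\rho$, the map $\theta\mapsto\theta'$ carries the restriction of $\pi$ to either case into a measure bounded by $C\pi$. Integrating Lemma 6 shows that each case has posterior probability at most $Ce^{-n}$.

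Eventually $M_n\le2^{k/8-1}$, and Lemma 2 gives $\pi^{(n)}\{|\mu|>2^{k/8-1}\}\to0$. So with posterior probability tending to one,

$$\sigma<2^k,\quad\text{and fewer than }\varepsilon n\text{ observations have }(X_i-\mu)^2\ge k\sigma^2.\tag{9}$$

Let $x$ be a continuity point of $F_0$. Choose $0<\eta<1$ with $Q[x-\eta,x+\eta]<\varepsilon$. Under (9), an interval of length $\eta$ which contains a point $y$ with $(y-\mu)^2<k\sigma^2$ has $G_\theta$-measure at least $c\eta2^{-k}e^{-k}>2^{-4k}$. So any such observation in the cell of level $4k$ containing $x$ is within $\eta$ of $x$. Hence $N_{4k}(x)\le2\varepsilon n$. Lemma 3, applied at the root, gives

$$E_\theta|F(x)-F_n(x)|\le C\varepsilon^{\gamma+1}+2\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, $F(x)\to F_0(x)$ in posterior probability at each continuity point. This is consistency.

Suppose (2) fails, and pass to a subsequence along which the ratio tends to infinity. Then $K_n=o(M_n)$ and $R_n\ge M_n-|X_1|$. By Lemma 2, $\pi^{(n)}\{\sigma<M_n^{1/2}\}\to0$. For larger $\sigma$, a fixed bounded interval meets at most two cells of level $k=\lfloor\frac13\log_2M_n\rfloor$. Since $k/n^{1/(\gamma+1)}\to\infty$, we have $\lambda_k\to1$. Now use Lemma 4(a). □

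**4. The rate.** In this section $Q$ is as in Proposition 2, and constants may depend on $Q$. Put

$$T=n/L^\gamma=L^{\gamma+1}\log n,\qquad D_n=\int p_\theta\,\pi(d\theta)\Big/\prod_if(X_i).$$

The plan is to bound $D_n$ from below, and then discard events to which the prior gives much smaller probability. This way of discarding events goes back to Barron (1988). Castillo (2008) uses it for lower bounds on rates.

Begin with a single cut. Let $\mathcal K(N,q,a)$ be the relative entropy of $N$ tosses of a $q$-coin with respect to their $B(a,a)$ mixture.

LEMMA 7. *If $a\ge\kappa$, then $\mathcal K\le Ca\log(N+1)$. If $a\ge2$ and $\frac14\le q\le\frac34$, then*

$$\mathcal K\le Ca(q-\tfrac12)^2+C\min\{N(N-1)/a^2,\ (N/a)^{1/2}\}.$$

PROOF. Let $N\ge1$, and let $d(q,y)$ be the relative entropy for one toss. By Jensen's inequality, for any interval $I$ of beta measure $v$,

$$\mathcal K\le\log(1/v)+N\sup_{y\in I}d(q,y).$$

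For the first claim, suppose $q\le\frac12$ and take $I=[q+1/(8N),q+1/(4N)]$. Then $d\le1/N$ and $v\ge c(32N)^{-a-1}$.

For the second claim, suppose first that $N\ge a$. Take $I=\{|y-q|\le N^{-1/2}/8\}$. There $d\le C/N$, and the beta density is at least $ca^{1/2}\exp[-Ca(q-\frac12)^2]$. So $\mathcal K\le C+\frac12\log(N/a)+Ca(q-\frac12)^2$, which suffices.

If $N<a$, use the chain rule. After $i<N$ tosses the predictive probability lies in $[\frac13,\frac23]$. Its bias is at most $|q-\frac12|$, and its variance is at most $i/(16a^2)$. So the next toss contributes at most $C(q-\frac12)^2+Ci/a^2$. □

LEMMA 8. *For each $\varepsilon>0$ there is a $K$ such that $\Pr\{D_n\ge e^{-KT}\}\ge1-\varepsilon$ for large $n$.*

PROOF. Choose a power $R$ of $n$ so that $nQ\{|x|>R\}\to0$. Conditioning $Q$ on $[-R,R]$ changes the law of the sample by $o(1)$, and only decreases $D_n$. So assume that $f$ vanishes off $[-R,R]$. Its bound and its number of monotone pieces stay bounded.

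The set $\Theta=\{|\mu|\le1,\ 2^L\le\sigma\le2^{L+1}\}$ has $\pi(\Theta)\ge e^{-CL}$. Fix $\theta\in\Theta$, and put

$$m_0=\lfloor L-\log_2R\rfloor,\qquad m_1=\lceil L+4\log_2n\rceil.$$

At each level less than $m_0$, at most three cells meet $[-R,R]$. At a level $m\in[m_0,m_1]$, the cells meeting $[-R,R]$ have length of order $2^{L-m}$. On their union $g_\theta$ is constant up to a relative error $O(R^24^{-L})$, which is smaller than any power of $1/n$.

With probability tending to one, the observations are more than $n^{-3}$ apart. They then lie in distinct cells $J_1,\dots,J_n$ of level $m_1$, for every $\theta\in\Theta$, and all deeper factors in (1) equal one. Let $\bar p_\theta$ be the predictive probability of this sequence of cells under $\Pi_\theta$. On this event,

$$\log\frac{\prod f(X_i)}{p_\theta}=\log\frac{\prod Q(J_i)}{\bar p_\theta}+\sum_i\log\frac{f(X_i)|J_i|}{Q(J_i)}+o(1).\tag{10}$$

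It is enough to show that the positive parts of the terms on the right have means $O(T)$, uniformly on $\Theta$. Jensen's inequality over $\Theta$ and Markov's inequality then give the lemma.

For the second term, the mean is at most $n\sum_J|J|\operatorname{osc}_Jf=o(1)$, because $f$ has bounded variation. For the first, it is at most one plus the relative entropy. By the chain rule, that entropy is

$$\sum_{m<m_1}\ \sum_{J\text{ of level }m}E\,\mathcal K(N(J),q_J,a_{m+1}),\qquad q_J=Q(J'\mid J).\tag{11}$$

By Lemma 7, the levels less than $m_0$ contribute at most $CA_{m_0}\log n\le CT$.

There remain $O(\log n)$ levels, with parameters of order $a=L^\gamma$, and with $O(Rn^4)$ relevant cells in all. A cell contributes at most $Ca(\log n)nQ(J)$. So those with $Q(J)<R^{-1}n^{-6}$ may be ignored. For the others, at each level,

$$\sum_J|q_J-\tfrac12|\le C\log n.\tag{12}$$

To see this, set aside the boundedly many cells on which $f$ is not monotone. Let $y_J\le z_J$ be the averages of $f$ on the two children of $J$. Up to a negligible error, $|q_J-\frac12|\le1-y_J/z_J$. Also $z_J\ge\tau$, where $\tau$ is a fixed negative power of $n$. Hence

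$$1-y_J/z_J\le\log z_J-\log\max(y_J,\tau/e).$$

On each monotone piece these differences sum to at most $\log(e\sup f/\tau)$. This proves (12).

Call $J$ *balanced* if $\frac14\le q_J\le\frac34$. By (12) and Lemma 7, the unbalanced cells contribute at most $Ca(\log n)^3=o(T)$ to (11). So do the terms $a(q_J-\frac12)^2$ from the balanced cells. What is left is at most

$$C\sum_{J\text{ balanced}}\min(t_J^2,t_J^{1/2}),\qquad t_J=nQ(J)/a.$$

A child of a balanced cell has at most $\frac34$ of its mass. So no point lies in more than three balanced cells with $2^{j-1}<t_J\le2^j$, and there are at most $6n2^{-j}/a$ such cells. The last sum is therefore at most

$$\frac{Cn}a\sum_{j=-\infty}^\infty\min(2^j,2^{-j/2})\le CT.\qquad\square$$

Let $P_\Pi$ be the joint law of $\theta$ and the data under the prior. The next lemma will rule out trees that are too deep.

LEMMA 9. *For each $K$ there is a $C_1$ with the following property. If $k=\lceil C_1L\rceil$ and $n$ is large, then*

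$$P_\Pi\{\text{some cell of level }k\text{ holds more than }a_kk^{1/2}\text{ observations}\}\le e^{-KT}.$$

PROOF. Put $N=\lceil a_kk^{1/2}\rceil$. By (3), the probability is at most

$$2^kn^N\prod_{m\le k}\frac{a_m^{[N]}}{(2a_m)^{[N]}}\le\exp\big(k+N\log n-\tfrac14A_k\log k\big).$$

For large $n$ the exponent is below $-cC_1^{\gamma+1}T$. □

Shallow trees are described by the convex quadratic $\ell_\theta=-\log_2g_\theta$. Suppose that $\ell_\theta\le l$ on an interval of length $R\ge R_0>0$, where $l\ge1$. Then, with $C$ depending only on $R_0$,

$$(x-\mu)^2/\sigma^2\le Cl\ \text{ on the interval},\qquad \sigma^{-2}\le Cl/R^2.\tag{13}$$

Indeed, the maximum $z$ of $(x-\mu)^2/\sigma^2$ on the interval is at least $R^2/(4\sigma^2)$. So $z/2\le l+\log(1/\sigma)\le l+\frac12\log(4z/R_0^2)$.

LEMMA 10. *Let $I$ be a compact interval of positive length on which $f$ is bounded away from zero. For each $K$ there are a $c_1>0$ and events $\mathcal E_n$, depending only on the data, such that $\Pr(\mathcal E_n)\to1$ and, for large $n$,*

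$$P_\Pi\{\mathcal E_n,\text{ and }\ell_\theta\le c_1L\text{ on }I\}\le e^{-KT}.$$

PROOF. Let $c_1<1$ and $a=a_{\lceil2c_1L\rceil}$. Divide $I$ into $\nu=\lceil\eta^2n/a\rceil$ bins of common length $h$, where $\eta$ is to be chosen. Write $\|P-P'\|$ for the sum over the bins of the absolute differences in mass. Let $P_n$ be the empirical distribution, and put

$$\mathcal E_n=\{\|P_n-Q\|\le3(\nu/n)^{1/2}\}.$$

Apply Hoeffding's inequality to each of the $2^\nu$ choices of signs. In sampling from any $P$, the chance that $\|P_n-P\|>3(\nu/n)^{1/2}$ is at most $e^{-\nu}$. Thus $\Pr(\mathcal E_n)\to1$, and

$$P_\Pi(\mathcal E_n\mid\theta)\le e^{-\nu}+\Pi_\theta\{\|P-Q\|\le6(\nu/n)^{1/2}\}.\tag{14}$$

Suppose $\ell_\theta\le c_1L$ on $I$. Form $\nu'=\lfloor\nu/20\rfloor$ disjoint blocks of 20 consecutive bins. By (13), $|\ell'_\theta|\le CL$ and $g_\theta\le CL^{1/2}$ on $I$. Since $hL\to0$, the density $g_\theta$ is constant on each block up to a factor $1+o(1)$, and each block has $G_\theta$-measure $o(1)$.

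A block contains a cell with at least a quarter of its $G_\theta$-measure. A child of that cell has length at least $2h$, so it contains a whole bin. The level of the child tends to infinity, and is at most $2c_1L$.

Select one such cell, child and bin in each block. The $j$th selected bin has $P$-measure $Y_jW_j$, where $Y_j$ is the cut leading from the cell to the child. The selected cells are disjoint, so under $\Pi_\theta$ the $Y_j$ are independent of each other and of all the $W_j$. Each has density at most $Ca^{1/2}$.

Every bin has $Q$-measure at least $c/\nu$. So on the last event in (14), at least $\nu'/2$ of the selected bins have

$$|P(\text{bin})/Q(\text{bin})-1|\le C(\nu/n)^{1/2}\le C\eta a^{-1/2}.$$

Given $W_j$, this confines $Y_j$ to a subinterval of $[0,1]$ of length at most $C\eta a^{-1/2}$, which has probability at most $C\eta$. The last term in (14) is therefore at most $2^{\nu'}(C\eta)^{\nu'/2}$. This is below $e^{-\nu'}$ for a small $\eta$ not depending on $c_1$. Since $\nu'\ge cc_1^{-\gamma}T$, it remains to take $c_1$ small. □

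PROOF OF PROPOSITION 2. Fix $\varepsilon$, and take $K$ from Lemma 8. Choose a compact interval on which $f$ is bounded away from zero; in part (b), choose it inside $B$. Let $I_1,I_2,I_3$ be its successive thirds. Apply Lemma 9, and Lemma 10 for $I_2$, with $K+2$ in place of $K$. Put $k_1=\lceil C_1L\rceil$. Call $\theta$ *regular* if

(i) no cell of level $k_1$ holds more than $a_{k_1}k_1^{1/2}$ observations, and

(ii) $\ell_\theta>c_1L$ somewhere on $I_2$.

For any event $S$ determined by $\theta$ and the data, $D_n\pi^{(n)}(S)$ has mean at most $P_\Pi(S)$ in sampling from $Q$. By Markov's inequality, with probability at least $1-\varepsilon-o(1)$ the irregular $\theta$ have posterior mass at most $2e^{-T}=o(\delta_n)$. So it suffices, even for the Bayes estimate, to give bounds which are uniform over regular $\theta$.

Recall that $\sup|F_n-F_0|=O_p(n^{-1/2})$. If $k$ is of order $L$, then $a_k=o(n^{1/2})$, $A_k=o(n)$, and

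$$\lambda_k\ge c(k/L)^{\gamma+1}\delta_n.\tag{15}$$

*The upper bounds.* Apply Lemma 3 at the root, with $m=k_1$. By (i), $|W|\le Cn\delta_n$. Thus $|E_\theta F(x)-F_n(x)|\le C\delta_n$ for all $x$. The chance that $|Z|>n\delta_n$ for some observation $x$ is at most $C_pn(n^{1/2}\delta_n)^{-p}$, which tends to zero when $p$ is large. By monotonicity, $\sup|F-F_n|$ exceeds the maximum over the observations by at most $1/n$. This gives the upper bound in (a), and those for $P(B)$ and its Bayes estimate in (b).

*The lower bound in* (a). By (ii) and convexity, $\ell_\theta>c_1L$ on all of $I_1$ or on all of $I_3$. That interval meets at most two cells of level $k=\lfloor c_1L/2\rfloor$. One of them, say $J$, has $Q(J)\ge c$. By Lemma 4,

$$P(J)\le(1-\lambda_k)Q(J)+O_p(n^{-1/2}).$$

Since $Q(J)-P(J)\le2\sup|F-F_0|$, the claim follows from (15).

*The rest of* (b). Fix a large $R$, and a bounded interval $B'$ with $Q(B')>0$ at distance at least $R$ from $B$. With probability tending to one, $B$ and $B'$ each hold a fixed positive fraction of the sample. By (i), each has $G_\theta$-measure at least $2^{-k_1}$. So each contains a point at which $\ell_\theta\le2C_1L$. By convexity, this bound holds between the two points.

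Let $B^+=[x_1-1,x_2+1]$. Now (13) shows that $|\ell'_\theta|\le CL/R$ on $B^+$, with $C$ independent of $R$. In view of (ii), when $R$ is large,

$$c_1L/2\le\ell_\theta\le3C_1L\quad\text{on }B^+.$$

This proves the assertion about $G_\theta(B)$. Next put

$$k=\lfloor\min\nolimits_{B^+}\ell_\theta-\log_2n\rfloor,\qquad m=\lceil\max\nolimits_{B^+}\ell_\theta+\log_2n\rceil.$$

For large $n$ we have $k\ge c_1L/3$ and $A_m-A_k\le Cn\delta_n/R$. The cells of level $m$ containing $x_1$ and $x_2$ have length at most $1/n$, so they hold $O_p(n^{1/2})$ observations, uniformly in $\theta$. Also, $B$ meets at most two cells $J$ of level $k$. For each of these, Lemma 4(a) gives

$$P(B\cap J)\le|P(J)-E_\theta P(J)|+(1-\lambda_k)\,\frac{N(J)P(B\mid J)+a_k}n.$$

Estimate the first term by Lemma 4(b), and $N(J)P(B\mid J)$ by Lemma 3 at $x_1$ and $x_2$. Adding over $J$,

$$P(B)\le(1-\lambda_k)Q(B)+C\delta_n/R+\xi,$$

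where $E_\theta|\xi|=O_p(n^{-1/2})$ uniformly in $\theta$. By (15), $\lambda_kQ(B)\ge c\delta_n$ with $c$ independent of $R$. Taking $R$ large gives the lower bound, both for $P(B)$ and for its posterior mean. □

**5. Other mixtures.** Freedman and Diaconis (1983, Proposition 3) showed that a mixture of Dirichlet priors is consistent when the masses of the parameter measures are bounded. The analogue here is to keep $\theta$ bounded. It shows that the slow rate in Proposition 2(b) is caused by the mixing, since no single $\Pi_\theta$ has it.

PROPOSITION 3. *Replace $\pi$ by any probability carried by a compact subset of $\mathbb R\times(0,\infty)$. Then $\Pi$ is consistent at every $Q$. If $Q$ has a bounded density, then for each fixed $x$ we have $F(x)-F_0(x)=O_p(n^{-1/2})$, and the Bayes estimate of $F(x)$ differs from $F_n(x)$ by $O_p((\log n)^{\gamma+1}/n)$.*

PROOF. Take $m=\lceil2\log_2n\rceil$. The cell of level $m$ containing $x$ has length $O(n^{-2})$, uniformly in $\theta$. So $N_m(x)=o(n)$ almost surely if $F_0$ is continuous at $x$. If $Q$ has a bounded density, then with probability tending to one $N_m(x)=0$ for all $\theta$. Now apply Lemma 3 at the root. □

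One might instead keep $\pi$ and make the tree smoother, for instance with the choice $a_m=8^m$ of Barron, Schervish and Wasserman (1999). Then consistency fails at a familiar distribution.

PROPOSITION 4. *Let $\pi$ be as in Section 1, but let $a_m=\kappa b^m$ with $b>4$. If $Q$ is Cauchy, then almost surely the Bayes estimate of the probability of every bounded set tends to zero.*

PROOF. Lemmas 1, 2 and 4(a) hold as before, with $b_m=2b$. Now $H_n\le C\log n$. Almost surely, $M_n\le n^2$ and $R_n\ge n/(\log n)^2$ for all large $n$. So $K_n\le Cn\log n$, and Lemma 2 gives

$$\pi^{(n)}\{\sigma<n^{1/2}/(\log n)^4\}\to0.$$

For larger $\sigma$, a fixed bounded interval meets at most two cells of a level $k=\frac12\log_2n-O(\log\log n)$. Because $b>4$, the number of $m<k$ with $a_m\ge n$ tends to infinity. Hence $\lambda_k\to1$, and Lemma 4(a) applies. □

REMARK. The proof of Proposition 2 uses $\pi$ only through the bound $\pi(\Theta)\ge e^{-CT}$ in Lemma 8. So that proposition also holds when $\sigma$ is lognormal, and when $\mu$ is fixed at zero and only the scale is mixed.
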